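# Minimax estimation of GPS densities under arbitrary timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the average GPS density of an individual can be estimated from $n$ days of noisy records. We first find the exact order of the worst-case risk of the time-weighted kernel estimator of Wu, Chen and Dobra. With $m$ evenly spaced records per day, this lowers their bound on the squared error from $n^{-1}+m^{-4/5}$ to $n^{-1}+m^{-2}$, which no estimator can improve. Under irregular timestamps, every weighted kernel estimator can miss the optimal rate by a power of $n$. We construct a multiscale estimator that is minimax up to constants for every array of timestamps, in a model that lets the error law vary over time. In the original additive model, we prove matching lower bounds for common and balanced random designs. We also determine the risk there up to logarithms for all sparse designs and, with Gaussian errors, for all designs.

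## 1 Introduction

GPS devices seldom record on schedule. Some days contribute hundreds of locations and others very few, and gaps can last for hours. Records from one day are also dependent, since they lie near the same path. Both features affect what can be learned about where a person spends time.

Wu, Chen and Dobra (2025), cited below as WCD, model each day as an independent random trajectory observed with noise. Their main result, Theorem 5 of the arXiv version, bounds the error of a time-weighted kernel density estimator (KDE) of the average GPS density. Its temporal bias term grows like $h^{-3}$ as the bandwidth $h$ shrinks, and it requires the gaps within days to vanish. No lower bound is given.

This paper asks for the best possible accuracy given the timestamps. We remove the factor $h^{-3}$ and replace the daily gaps by a distance that pools all days, which gives a two-sided risk bound. We then let the weight of a record depend on the spatial scale. Our main result, Theorem 3, shows that a finite-dimensional convex problem built from the timestamps gives both the minimax risk and an estimator attaining it, up to constants.

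### 1.1 Related work

The closest work is WCD. Its successors (Wu, Chen and Dobra, 2026a,b) give upper bounds for a different target, the time spent in polygons and road segments. They let the error variance depend on location, which motivates our larger model.

For mean functions of discretely observed curves, Cai and Yuan (2011) found different minimax rates under common and independent designs. Our rates for these two designs are analogues of theirs, and hiding a perturbation between timestamps is a standard argument in that setting. Weights for unequal numbers of observations are studied by Zhang and Wang (2018) and Gupta and Sriperumbudur (2026). Lee and Kennedy (2026) use weights that change with the resolution in binomial mixtures.

The duality between linear estimators and two-point lower bounds comes from Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). Chen, Valiant and Valiant (2019) optimize weights against a worst-case Gram matrix. We use both ideas. The additional step here is to realize the worst-case covariance by bounded random densities, so that nonlinear use of a day's records gains only a constant factor.

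### 1.2 Outline

Section 2 gives the models and Section 3 the estimators. Section 4 contains the results, and Section 5 lists open questions. Assumptions and proofs are in Appendices A and B.

## 2 Statistical framework

Time runs over the circle $\mathbb T=\mathbb R/\mathbb Z$, with distance $d_T$. On day $i=1,\dots,n$ we observe $X_{ij}\in\mathbb R^2$ at fixed times $t_{i1}<\dots<t_{im_i}$, where $m_i\ge1$. Let $N=\sum_i m_i$, and let $\mathcal T$ be the set of all timestamps. With indices read cyclically, put
$$
\Delta_{ij}=t_{i,j+1}-t_{ij},\qquad \bar\Delta=\frac1n\sum_{i,j}\Delta_{ij}^2,
$$
so that $\sum_j\Delta_{ij}=1$. Under even spacing, $\bar\Delta=1/m$.

### 2.1 Latent trajectory models

**Additive model.** The class $\mathcal P_0$ is the model of WCD:
$$
X_{ij}=S_i(t_{ij})+\epsilon_{ij}.
$$
The trajectories are IID with speed at most $v$. The errors are IID with an unknown density $f_\epsilon$ whose derivatives up to order two are bounded by $M$ (Assumption 2).

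**Varying errors.** In the class $\mathcal P$, day $i$ draws a random family of densities $p_i(\cdot,t)$. Given this family, its records are independent with $X_{ij}\sim p_i(\cdot,t_{ij})$. The families are IID copies of $p$, which is twice differentiable in space and mean-square Lipschitz in time (Assumption 3). Taking $p(y,t)=f_\epsilon(y-S(t))$ shows that $\mathcal P_0\subset\mathcal P$. Every upper bound over $\mathcal P$ therefore holds under the assumptions of WCD.

### 2.2 GPS densities

For a probability measure $\lambda$ on $\mathbb T$, define
$$
f_\lambda(x)=\int \mathbb E\,p(x,t)\,\lambda(dt).
$$
The uniform measure gives the average GPS density $f_{GPS}$. The uniform measure on an interval gives the interval-specific density, and a point mass gives the conditional density. The minimax risk over a class $\mathcal Q$ is
$$
R(\mathcal Q)=\inf_{\hat f}\sup_{\mathcal Q}\mathbb E\{\hat f-f_\lambda(x)\}^2,
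$$
where the infimum is over all estimators. Our classes are translation invariant, so this does not depend on $x$.

Unless stated otherwise, constants $c,C$ and those in $\lesssim,\gtrsim,\asymp$ depend only on $M$, $v$ and the kernel. They do not depend on $n$, $\lambda$ or the timestamps.

## 3 Estimating the GPS densities

### 3.1 Weighted estimators

Let $K$ satisfy Assumption 1, and write $K_h(y)=h^{-2}K(y/h)$. For non-random weights $w_{ij}\ge0$ with sum one, define
$$
\hat f_{w,h}(x)=\sum_{i,j}w_{ij}K_h(X_{ij}-x),\qquad \nu_w=\sum_{i,j}w_{ij}\delta_{t_{ij}}.
$$
The time-weighted estimator of WCD has $w_{ij}=(\Delta_{i,j-1}+\Delta_{ij})/(2n)$. Their naive and integrated conditional estimators also have this form.

### 3.2 Multiscale estimator

Let $h_l=2^{-l}$, and let $L\ge0$ be the smallest integer with $Nh_L^6\le1$. Put $\psi_0=K_1$ and $\psi_l=K_{h_l}-K_{h_{l-1}}$ for $l\ge1$. For real weights $w_{ijl}$, consider
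$$
\hat f(x)=\sum_{l=0}^L\sum_{i,j}w_{ijl}\,\psi_l(X_{ij}-x). \tag{1}
$$

Let $\Gamma_l$ be the set of maps from $\mathbb T$ to the Hilbert space $\ell_2$ with norm at most $1$ and Lipschitz constant at most $1/h_l$. Let $\mathcal U_l$ be the corresponding set of real functions. Define
$$
\begin{aligned}
B(w)&=\sum_l h_l^2\sup_{u\in\mathcal U_l}\Big|\int u\,d\lambda-\sum_{i,j}w_{ijl}u(t_{ij})\Big|,\\
V_1(w)&=\sum_{i,j,l}h_l^{-2}w_{ijl}^2,\\
V_2(w)&=\sup_{\gamma_0\in\Gamma_0,\dots,\gamma_L\in\Gamma_L}\ \sum_i\Big\|\sum_{j,l}h_l^2w_{ijl}\gamma_l(t_{ij})\Big\|^2 .
\end{aligned}
$$
These measure temporal bias, measurement noise and variation between days. Set
$$
\rho^2=\min_w\{B(w)^2+V_1(w)+V_2(w)\}. \tag{2}
$$
The objective is strictly convex and coercive. The *multiscale estimator* $\hat f_{ms}$ is (1) with the minimizing weights, which depend only on the timestamps and $\lambda$. We write $\rho_0^2$ for the value of (2) when only the level $l=0$ is kept.

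## 4 Risk theory

### 4.1 Time-weighted estimator

Let $\mathcal W(\nu,\lambda)$ be the supremum of $\int u\,d(\nu-\lambda)$ over 1-Lipschitz functions $u$ on $\mathbb T$. This is the Wasserstein distance.

**Theorem 1.** *For every design, all weights as in Section 3.1, and $0<h\le1$,*
$$
\sup\mathbb E\{\hat f_{w,h}(x)-f_\lambda(x)\}^2\asymp h^4+\mathcal W(\nu_w,\lambda)^2+\frac1{h^2}\sum_{i,j}w_{ij}^2+\sum_i\Big(\sum_jw_{ij}\Big)^2 .
$$
*The supremum may be taken over either $\mathcal P_0$ or $\mathcal P$.*

For time weights, the first, third and fourth terms are the squares of terms in the theorem of WCD. The second replaces their $(\bar\Delta/h^3)^2$. It does not involve $h$, and it can be small even when every day has long gaps.

#### 4.1.1 Even spacing and the choice of bandwidth

**Proposition 2.** *For every design, the time-weighted estimator with $h=\bar\Delta^{1/2}$ satisfies*
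$$
\sup_{\mathcal P}\mathbb E\{\hat f_{w,h}(x)-f_{GPS}(x)\}^2\lesssim n^{-1}+\bar\Delta^2 .
$$

At its best bandwidth, the bound of WCD gives squared error $n^{-1}+\bar\Delta^{4/5}$. Under even spacing it needs $m\gtrsim n^{5/4}$ to reach the rate $n^{-1}$. Proposition 2 needs only $m\gtrsim n^{1/2}$, which is necessary by Theorem 5(a) below. That theorem also shows that the term $n^{-1}$, which is left out of equation (11) and Proposition 6 of WCD, must be kept.

### 4.2 Multiscale estimator

**Theorem 3.** *For every $n$, every array of timestamps and every $\lambda$,*
$$
c\rho^2\le R(\mathcal P)\le\sup_{\mathcal P}\mathbb E\{\hat f_{ms}(x)-f_\lambda(x)\}^2\le C\rho^2 .
$$

There is no condition on gaps, clustering or daily counts. The upper bound is uniform in $x$, so it also bounds the mean integrated squared error on any bounded window, up to the area of the window. Together with Theorem 1, the result shows that the worst-case risk of $\hat f_{ms}$ over $\mathcal P_0$ is at most a constant times that of any weighted KDE.

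#### 4.2.1 Unequal numbers of records

When the timestamps are well spread, (2) can be evaluated. Define
$$
n_l=\sum_i\min(1,m_ih_l^6),\qquad \Lambda=\sum_{l=0}^L\frac{h_l^4}{n_l}.
$$
Here $n_l$ is the effective number of days at scale $h_l$.

**Proposition 4.** *Every design satisfies*
$$
\rho^2\ge\sum_{l=0}^L \frac{h_l^4}{1+n_l}\ge\frac{\Lambda}{65},\qquad \rho_0^2\ge\frac1{1+n}.
$$
*Suppose that $\lambda$ is uniform and that the timestamps, before sorting, are drawn independently from densities $\pi_{ij}\ge\pi_0>0$. Then $\mathbb E\rho^2\le C\pi_0^{-2}\Lambda$.*

For such random designs, the model holds conditionally on the timestamps and we average the risk over them. The estimator does not use the densities $\pi_{ij}$.

**Equal counts.** If $m_i=m$, then $h_l^4/n_l\asymp h_l^4/n+1/(Nh_l^2)$. Hence $\Lambda\asymp n^{-1}+(nm)^{-2/3}$.

**Mixed design.** Let $k$ days have $n$ records each and the other days one record each, where $1\le k\le n/2$. Then $n_l\asymp k+nh_l^6$ if $nh_l^6\ge1$, and $n_l\asymp knh_l^6$ otherwise. Summing gives $\Lambda\asymp k^{-1/3}n^{-2/3}$.

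A weighted KDE must put half its weight on one of these two groups. By Theorem 1, its worst-case risk over $\mathcal P_0$ is then at least $c/k$ or at least $c\{h^4+1/(nh^2)\}$. For $k\asymp n^{2/3}$, every weighted KDE therefore has risk at least of order $n^{-2/3}$, while $\hat f_{ms}$ attains $n^{-8/9}$.

### 4.3 Optimality in the additive model

The lower bound in Theorem 3 uses error laws that change with the day and the time. The next results stay within the model of WCD. Let $D=\int d_T(t,\mathcal T)\,\lambda(dt)$.

**Theorem 5.** *The following bounds hold, where $c_m>0$ may also depend on $m$.*

*(a) For every design, $R(\mathcal P_0)\gtrsim n^{-1}+N^{-2/3}+D^2$.*

*(b) For every design with $\max_i m_i\le m$, $R(\mathcal P_0)\ge c_m\rho^2/\log^2(2N)$.*

*(c) If $1\le k\le n$ and all but $k$ days have at most $m$ records, then $R(\mathcal P_0)\ge c_mk^{-1/3}n^{-2/3}$.*

If all days share their timestamps and $\lambda$ is uniform, then $D=\bar\Delta/4$. We obtain the following orders of squared error for $f_{GPS}$. The estimator $\hat f_{ms}$ attains every entry in the last column.

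| Design | Best bound from WCD | Minimax risk over $\mathcal P_0$ |
|---|---|---|
| Even spacing | $n^{-1}+m^{-4/5}$ | $n^{-1}+m^{-2}$ |
| Any common timestamps | $n^{-1}+\bar\Delta^{4/5}$ | $n^{-1}+\bar\Delta^2$ |
| Uniform random timestamps, $m_i=m$ | $n^{-1}+m^{-4/5}$ | $n^{-1}+(nm)^{-2/3}$ |
| Uniform random timestamps, mixed design | $1$ | $k^{-1/3}n^{-2/3}$ |

With Gaussian errors, only the coarsest scale matters, up to logarithms. Let $\mathcal G$ be the additive model with $N(0,\sigma^2I_2)$ errors for a fixed $\sigma>0$.

**Theorem 6.** *For every design and every $\lambda$, with constants depending only on $\sigma$ and $v$,*
$$
\frac{c\,\rho_0^2}{\log(2N)}\le R(\mathcal G)\le C\rho_0^2\log(2n).
$$

## 5 Discussion and future directions

The optimal accuracy depends on how the days jointly cover the time circle, and the best way to combine days changes with the spatial scale. Two questions remain.

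**Dense irregular designs with additive errors.** We have not determined $R(\mathcal P_0)$ for every design. Many nearby records can locate the trajectory, and an estimator might combine this information with a common error law to beat $\rho^2$. We also do not know the exact logarithmic factors in Theorems 5(b) and 6.

**Small errors.** Our constants treat $M$ and $v$ as fixed. A theory for vanishing measurement error would have to track them.

## References

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39.

Chen, J. Y., Valiant, G. and Valiant, P. (2019). Worst-case analysis for randomly collected data. arXiv:1911.03605.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19.

Gupta, N. and Sriperumbudur, B. K. (2026). Minimax optimal estimation of mean and covariance functions with spectral regularization. arXiv:2603.18311.

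Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, H., Chen, Y.-C. and Dobra, A. (2025). A statistical framework for analyzing activity pattern from GPS data. arXiv:2504.04316.

Wu, H., Chen, Y.-C. and Dobra, A. (2026a). An object-oriented spatial statistics approach for human activity space estimation. arXiv:2605.08509.

Wu, H., Chen, Y.-C. and Dobra, A. (2026b). Polygon–network activity spaces: estimating time use and daily activity patterns from GPS data. arXiv:2612.19390.

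Zhang, X. and Wang, J.-L. (2018). Optimal weighting schemes for longitudinal and functional data. *Statist. Probab. Lett.* 138.

# Supplementary material

## A Assumptions

**Assumption 1 (Kernel).** $K$ is a radial, Lipschitz probability density on $\mathbb R^2$ with a finite second moment.

Such a kernel is bounded.

**Assumption 2 (The class $\mathcal P_0$).** The IID trajectories satisfy $\|S(t)-S(s)\|\le v\,d_T(s,t)$. The errors are IID, centered and independent of the trajectories. Their density is twice differentiable, and $f_\epsilon$, $\|\nabla f_\epsilon\|$ and $\|\nabla^2f_\epsilon\|$ are at most $M$.

Assumptions 1 and 2 are the conditions of the theorem of WCD.

**Assumption 3 (The class $\mathcal P$).** Days are independent and $p$ is jointly measurable. Each $p(\cdot,t)$ is a twice differentiable density, with $p$, $\|\nabla_yp\|$ and $\|\nabla_y^2p\|$ at most $M$. For all $y,s,t$, both
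$$
\mathbb E|p(y,t)-p(y,s)|^2\quad\text{and}\quad\mathbb E\|\nabla_yp(y,t)-\nabla_yp(y,s)\|^2
$$
are at most $M^2v^2d_T(s,t)^2$.

## B Proofs

We take $x=0$ and write $e_1=(1,0)$. Three facts are used repeatedly.

**Two-point bound.** Suppose two models in $\mathcal Q$ have targets differing by $\delta$ and data laws within total variation $1/2$. Then $R(\mathcal Q)\ge\delta^2/16$. Also $\mathrm{KL}\le\chi^2$, and $\mathrm{KL}\le1/8$ implies total variation at most $1/4$ (Tsybakov, 2009, Chapter 2).

**Overlap of scales.** If $\|k_l\|_\infty\le Ch_l^{-2}$ and $\|k_l\|_1\le C$, then for all real $z_l$,
$$
\Big\|\sum_lz_lk_l\Big\|_2^2\lesssim\sum_lh_l^{-2}z_l^2 . \tag{3}
$$
Indeed, for $l\le l'$ we have $\int|k_lk_{l'}|\lesssim h_l^{-2}=2^{l-l'}h_l^{-1}h_{l'}^{-1}$, and the matrix $(2^{-|l-l'|})$ has norm at most $3$.

**A reference density.** Let $\phi(y)\propto\exp\{-(1+\|y\|^2/\tau^2)^{1/2}\}$. Fix $\tau$ so large that $\phi$, its gradient and its Hessian are bounded by $M/2$. Then:

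- $|\partial^\alpha\phi|\lesssim\phi$ for $|\alpha|\le3$;
- $\phi(y+z)\asymp\phi(y)$ for $\|z\|\le4$;
- $\phi(0)-\phi(y)\gtrsim\min(1,\|y\|^2)$.

Inverting $r\mapsto\phi(re_1)$ near $r=1$ gives a $v$-Lipschitz curve $\beta:\mathbb R\to\mathbb R^2$ and constants $c_0,c_1>0$ with
$$
\phi(\beta(z))=c_0+c_1z\qquad\text{for }|z|\le1. \tag{4}
$$

### B.1 Proof of Theorem 1

**Upper bound.** Taylor's theorem and the symmetry of $K$ give
$$
\Big|\int K_h(y)p(y,t)\,dy-p(0,t)\Big|\le Ch^2 . \tag{5}
$$
The function $t\mapsto\mathbb Ep(0,t)$ is $Mv$-Lipschitz. The absolute bias is therefore at most $Ch^2+Mv\,\mathcal W(\nu_w,\lambda)$.

Given $p_1,\dots,p_n$, the variance is at most $M\|K\|_2^2h^{-2}\sum w_{ij}^2$. The conditional mean is a sum of independent terms, the $i$th lying in $[0,M\sum_jw_{ij}]$. The law of total variance completes the bound.

**Lower bound.** We use three models in $\mathcal P_0$, each with $f_\epsilon=\phi$.

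First let $S\equiv0$. The absolute bias is $\int K(y)\{\phi(0)-\phi(hy)\}dy\gtrsim h^2$. Moreover,
$$
h^2\operatorname{Var}K_h(\epsilon)=\int K(y)^2\phi(hy)\,dy-h^2\Big(\int K(y)\phi(hy)\,dy\Big)^2 .
$$
The right side is continuous and positive on $0\le h\le1$. This gives the first and third terms.

Next let $S\equiv0$ or $S\equiv z$ with equal probabilities. Uniformly in $h\le1$, we have $K_h*\phi(0)\ge\int K\phi>0$, while $K_h*\phi(z)\to0$ as $\|z\|\to\infty$. For a fixed large $z$, the variance of the conditional mean is at least $c\sum_i(\sum_jw_{ij})^2$.

Finally, let $u$ attain $\mathcal W(\nu_w,\lambda)$, shifted so that $|u|\le1$, and let $S=\beta\circ u$. By (4) and (5), the bias is at least $c_1\mathcal W(\nu_w,\lambda)-Ch^2$. The worst-case risk already dominates $h^4$, so it also dominates $\mathcal W(\nu_w,\lambda)^2$. $\square$

### B.2 Proof of Proposition 2

Move each $t\in\mathbb T$ to the nearest timestamp of day $i$. This transports the uniform measure to $n\sum_jw_{ij}\delta_{t_{ij}}$ at cost $\sum_j\Delta_{ij}^2/4$. Averaging over days gives $\mathcal W(\nu_w,\lambda)\le\bar\Delta/4$.

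Also $\sum_{i,j}w_{ij}^2\le\bar\Delta/n$ and $\sum_jw_{ij}=1/n$. Apply Theorem 1 with $h^2=\bar\Delta\le1$. $\square$

### B.3 Proof of Theorem 3

We use the first part of Proposition 4, whose proof does not depend on this section. Since $n_L\le1$, it gives $\rho^2\ge h_L^4/2$.

**Upper bound.** Let $Z_l(t)=\int\psi_l(y)p(y,t)\,dy$. We have $|Z_0|\le M$, and (5) gives $|Z_l|\le Ch_l^2$ for $l\ge1$. For $l\ge1$ we also have $\int\psi_l=0$, so
$$
Z_l(t)-Z_l(s)=\int\psi_l(y)\int_0^1y^\top\{\nabla_yp(ry,t)-\nabla_yp(ry,s)\}\,dr\,dy .
$$
By Minkowski's inequality, this has $L^2$ norm at most $Ch_ld_T(s,t)$. For $l=0$ the same bound follows directly from Assumption 3.

Embed the closed span of the variables $Z_l(t)$ isometrically in $\ell_2$. Then $Z_l/(Ch_l^2)\in\Gamma_l$ and $\mathbb EZ_l/(Ch_l^2)\in\mathcal U_l$. Three bounds follow.

- Since $\sum_l\psi_l=K_{h_L}$, (5) bounds the absolute bias by $C\{B(w)+h_L^2\}$.
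- The variance of the conditional mean is at most $\sum_i\mathbb E\{\sum_{j,l}w_{ijl}Z_l(t_{ij})\}^2\lesssim V_2(w)$.
- By (3), the conditional variance is at most $M\sum_{i,j}\|\sum_lw_{ijl}\psi_l\|_2^2\lesssim V_1(w)$.

The risk is thus at most $C(\rho^2+h_L^4)\lesssim\rho^2$.

For the lower bound, we seek a perturbation that splits, on each day, into a part hidden by daily variation and a part hidden by noise.

**Lemma 7.** *There are $u_l\in\mathcal U_l$, maps $\gamma_l\in\Gamma_l$ with values in some $\mathbb R^q$, vectors $a_i\in\mathbb R^q$ and numbers $b_{ijl}$ such that*
$$
\sum_lh_l^2\int u_l\,d\lambda\ge\rho,\qquad u_l(t_{ij})=\langle a_i,\gamma_l(t_{ij})\rangle+b_{ijl},
$$
$$
\sum_i\|a_i\|^2+\sum_{i,j,l}h_l^6b_{ijl}^2\le1 .
$$
*Each $\gamma_l$ is linear between consecutive points of $\mathcal T$. The same statement holds for the single level $l=0$, with $\rho_0$ in place of $\rho$.*

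**Proof.** Consider the Gram matrices $\Sigma$ of the families $\{\gamma_l(t):t\in\mathcal T,\ l\le L\}$ with $\gamma_l\in\Gamma_l$. Linear interpolation preserves the norm and Lipschitz bounds. Hence these are exactly the positive semidefinite matrices whose vectors satisfy those bounds on $\mathcal T$. The bounds are linear inequalities in $\Sigma$. Using the Arzelà–Ascoli theorem, the set of pairs $(u,\Sigma)$ with $u\in\prod_l\mathcal U_l$ is therefore convex and compact.

For day $i$, index vectors by $(j,l)$ and put
$$
z_i=(h_l^2w_{ijl}),\qquad \mathbf u_i=(u_l(t_{ij})),\qquad H_i=\operatorname{diag}(h_l^{-6}).
$$
Let $\Sigma_i$ be the corresponding submatrix of $\Sigma$, and let $\ell(u)=\sum_lh_l^2\int u_l\,d\lambda$. Define
$$
F(z;u,\Sigma)=\rho\Big\{\ell(u)-\sum_iz_i^\top\mathbf u_i\Big\}+\sum_iz_i^\top(\Sigma_i+H_i)z_i .
$$
Its maximum over $(u,\Sigma)$ is $\rho B+V_1+V_2$. This is at least $\rho^2$: the case $B\ge\rho$ is immediate, and otherwise $\rho B\ge B^2$ and (2) applies.

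The function $F$ is continuous, convex in $z$, and affine in a variable that ranges over a compact convex set. Under these conditions, the minimax theorem of Sion (1958) exchanges the infimum and the maximum. So some $(u,\Sigma)$ satisfies
$$
\rho^2\le\inf_zF=\rho\,\ell(u)-\frac{\rho^2Q}{4},\qquad Q=\sum_i\mathbf u_i^\top(\Sigma_i+H_i)^{-1}\mathbf u_i .
$$
Thus $\ell(u)\ge\rho(1+Q/4)\ge\rho\max(1,\sqrt Q)$. After dividing $u$ by $\max(1,\sqrt Q)$, we have $\ell(u)\ge\rho$ and $Q\le1$.

Realize $\Sigma$ in $\mathbb R^q$ and interpolate to obtain the $\gamma_l$. Put
$$
\theta_i=(\Sigma_i+H_i)^{-1}\mathbf u_i,\qquad a_i=\sum_{j,l}\theta_{ijl}\gamma_l(t_{ij}),\qquad b_i=H_i\theta_i .
$$
Then $\mathbf u_i=\Sigma_i\theta_i+b_i$ is the required decomposition, and $\sum_i(\|a_i\|^2+b_i^\top H_i^{-1}b_i)=Q$. $\square$

**Two models.** Fix a small constant $0<\kappa\le1/2$. The function $g(z)=\arcsin(z)/z$ is smooth on $[-1/2,1/2]$, with values in $[1,\pi/3]$. Define
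$$
\vartheta_l=\arcsin(\kappa u_l),\qquad \tilde\gamma_l=g(\kappa u_l)\gamma_l .
$$
For a standard normal vector $(\xi,\xi_0)\in\mathbb R^{q+1}$, let
$$
G_l(t)=\langle\xi,\tilde\gamma_l(t)\rangle+\xi_0\sqrt{2-\|\tilde\gamma_l(t)\|^2}.
$$
Each $G_l(t)$ is $N(0,2)$. Since $(\pi/3)^2<2$, the maps $G_l\pm\vartheta_l$ are $C/h_l$-Lipschitz in $L^2$.

Choose a smooth radial function $\chi$ with $\int\chi=0$, equal to $1$ for $\|y\|\le1/2$ and to $0$ for $\|y\|\ge1$. Set
$$
p^\pm(y,t)=\phi(y)+\eta\sum_{l=0}^Lh_l^2\sin\{G_l(t)\pm\vartheta_l(t)\}\,\chi(y/h_l).
$$
The sum is bounded, has integral zero and vanishes outside the unit disc. Its time increments have $L^2$ norm at most $C\sum_lh_l\,d_T(s,t)$.

The derivatives of $\chi(\cdot/h_l)$ vanish outside the disjoint annuli $h_l/2<\|y\|<h_l$. At each $y$, at most one level therefore contributes to the gradient and Hessian of the sum. Both are bounded, and the gradient is $C$-Lipschitz in time in $L^2$. For a small constant $\eta>0$, it follows that $p^\pm\ge\phi/2$ and that both models lie in $\mathcal P$.

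**Separation.** We have $\mathbb E\sin(G_l\pm\vartheta_l)=\pm e^{-1}\sin\vartheta_l=\pm e^{-1}\kappa u_l$. The two targets differ by at least $2\eta\kappa\rho/e$.

**Divergence.** By Lemma 7, at the timestamps of day $i$,
$$
G_l\pm\vartheta_l=\langle\xi\pm\kappa a_i,\tilde\gamma_l\rangle+\xi_0\sqrt{2-\|\tilde\gamma_l\|^2}\pm\kappa g(\kappa u_l)b_{ijl}.
$$
Reveal $\zeta=\xi\pm\kappa a_i$ and $\xi_0$ along with that day's records. This can only increase the divergence. The two laws of $(\zeta,\xi_0)$ have KL divergence $2\kappa^2\|a_i\|^2$.

Given $(\zeta,\xi_0)$, the records are independent. The two densities of $X_{ij}$ differ by $\eta\sum_lh_l^2\delta_l\chi(\cdot/h_l)$, where $|\delta_l|\le3\kappa|b_{ijl}|$. Both densities are bounded below on the unit disc. Applying (3) with $k_l=h_l^{-2}\chi(\cdot/h_l)$ bounds their divergence by $C\kappa^2\sum_lh_l^6b_{ijl}^2$.

The chain rule and independence of days now give
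$$
\mathrm{KL}\le C\kappa^2\Big(\sum_i\|a_i\|^2+\sum_{i,j,l}h_l^6b_{ijl}^2\Big)\le\frac18
$$
for small $\kappa$. The two-point bound yields $R(\mathcal P)\gtrsim\rho^2$. $\square$

### B.4 Proof of Proposition 4

Write $c_{il}=\min(1,m_ih_l^6)$.

**Lower bound.** For any weights, put $\bar w_{il}=\sum_jw_{ijl}$ and $s_l=\sum_i\bar w_{il}$. Constant functions $u$ give $B^2\ge\sum_lh_l^4(1-s_l)^2$. Constant orthonormal maps $\gamma_l$ and the Cauchy–Schwarz inequality give
$$
V_1+V_2\ge\sum_{i,l}h_l^4\bar w_{il}^2\Big(1+\frac1{m_ih_l^6}\Big)\ge\sum_{i,l}\frac{h_l^4\bar w_{il}^2}{c_{il}}\ge\sum_l\frac{h_l^4s_l^2}{n_l}.
$$
Now use $(1-s)^2+s^2/n_l\ge1/(1+n_l)$ and $n_l\ge\min(1,Nh_l^6)\ge1/64$. The same argument at level $0$, where $n_0=n$, bounds $\rho_0$.

**Upper bound.** Evaluate the objective in (2) at $w_{ijl}=c_{il}/\{n_lm_i\pi_{ij}(t_{ij})\}$. Then $\sum_{i,j}w_{ijl}^2\le\pi_0^{-2}h_l^6/n_l$, so $V_1\le\pi_0^{-2}\Lambda$. Since $\sum_ic_{il}c_{il'}\le n_{l'}$,
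$$
\pi_0^2V_2\le\sum_i\Big(\sum_l\frac{h_l^2c_{il}}{n_l}\Big)^2\le2\sum_{l\le l'}\frac{h_l^2h_{l'}^2}{n_l}\le\frac83\Lambda .
$$

For $t\in[0,1]$, the variable $F_l(t)=\sum_{i,j}w_{ijl}\mathbf 1(t_{ij}\le t)-t$ has mean zero and variance at most $\pi_0^{-2}h_l^6/n_l$. Integration by parts bounds the $l$th supremum in $B$ by $|F_l(1)|+h_l^{-1}\int_0^1|F_l|$. Hence
$$
(\mathbb EB^2)^{1/2}\le2\pi_0^{-1}\sum_lh_l^4n_l^{-1/2}\le C\pi_0^{-1}\Lambda^{1/2}.\qquad\square
$$

### B.5 Proof of Theorem 5

The next lemma uses an error density that oscillates with a spatially varying frequency. Trajectories matched to the oscillation change the target at one point while changing the law of a sparse day very little.

**Lemma 8.** *Let $0<h\le1$, and let $u:\mathbb T\to[0,1]$ be $1/h$-Lipschitz. Let $I$ be a set of days such that $m_i\le m$ for $i\notin I$. Then*
$$
R(\mathcal P_0)\ge\frac{c\,h^4(\int u\,d\lambda)^2}{1+|I|+C_mh^6\sum_{i\notin I}\sum_ju(t_{ij})^2},
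$$
*where $C_m$ may depend on $m$ and $c$ does not.*

**Proof.** Multiplying $h$ by a small constant preserves the hypothesis and changes only the constants. We may therefore assume that $h$ is below any fixed threshold.

**Construction.** Let $\omega$ be a smooth density supported in the unit disc $\Omega$ centered at $2e_1$. The first coordinate $y^{(1)}$ lies in $[1,3]$ on $\Omega$. Put
$$
\Phi(y)=\frac{\|y\|^2}{2h},\qquad r=h^4\partial_1^2(\omega\sin\Phi),\qquad f_\epsilon=\phi+\eta r .
$$
Then $\int r=0$, $\int y\,r(y)\,dy=0$, and $\|\partial^\alpha r\|_\infty\lesssim h^{2-|\alpha|}$ for $|\alpha|\le2$. For a small constant $\eta>0$, the density $f_\epsilon$ satisfies Assumption 2 and $\phi/2\le f_\epsilon\le2\phi$.

Let $\kappa=\min(v,1/3)$ and $0<a\le1/2$. Draw $\xi\sim\omega$ and a sign $\varsigma$ with $\mathbb E_\pm(\varsigma\mid\xi)=\pm a\cos\Phi(\xi)$. In both models, set
$$
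S(t)=-\xi-\varsigma\kappa h\,u(t)e_1 .
$$
This trajectory is $v$-Lipschitz.

**Two oscillatory estimates.** Since $\partial_1\Phi=y^{(1)}/h$, two integrations by parts give, for smooth $A$ supported in $\Omega$,
$$
\Big|\int Ae^{\mathrm i k\Phi}\Big|\le Ch^2\|A\|_{C^2},\qquad k=1,2. \tag{6}
$$

Next, $\partial_1r=h\operatorname{Im}(A_he^{\mathrm i\Phi})$, where $A_h$ is a polynomial in $h$ with fixed smooth coefficients supported in $\Omega$. Its Fourier transform $\mathcal FA_h$ thus has bounded $L^1$ norm. The Fourier transforms of $e^{\pm\mathrm i\Phi}$ have constant modulus $2\pi h$. By the convolution formula,
$$
\|\mathcal F(\partial_1r)\|_\infty\le Ch^2 . \tag{7}
$$

**Separation.** The difference of the two targets is
$$
a\kappa h\int u(t)\int_{-1}^1J(s\kappa u(t))\,ds\,\lambda(dt),
$$
where
$$
J(z)=\int\omega(\xi)\cos\Phi(\xi)\,\partial_1f_\epsilon(\xi+zhe_1)\,d\xi .
$$
Uniformly for $\xi\in\Omega$ and $|z|\le1/3$,
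$$
\partial_1r(\xi+zhe_1)=-h(\xi^{(1)})^3\omega(\xi)\cos\{\Phi(\xi)+z\xi^{(1)}\}+O(h^2).
$$
Expand the product of cosines, and apply (6) to its oscillating part and to the contribution of $\phi$. This gives
$$
J(z)=-\frac{\eta h}2\int\omega(\xi)^2(\xi^{(1)})^3\cos(z\xi^{(1)})\,d\xi+O(h^2)\le-ch
$$
for small $h$, because $|z\xi^{(1)}|\le1$. The targets therefore differ by at least $cah^2\int u\,d\lambda$.

**Divergence.** For a day in $I$, reveal $(\xi,\varsigma)$. Its KL divergence is at most $6a^2$.

For a day $i\notin I$, let $q_\pm$ be the joint densities of its records $y=(y_1,\dots,y_{m_i})$. Write $u_j=u(t_{ij})$ and $y^s_j=y_j+s\kappa hu_je_1$. Differentiating the product of error densities in $s$ gives
$$
q_+(y)-q_-(y)=a\kappa h\sum_ju_j\int_{-1}^1F_j(y^s)\,ds, \tag{8}
$$
where
$$
F_j(y)=\int\omega(\xi)\cos\Phi(\xi)\,\partial_1f_\epsilon(y_j+\xi)\prod_{k\ne j}f_\epsilon(y_k+\xi)\,d\xi .
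$$
Put $\Pi(y)=\prod_k\phi(y_k)$ and $\|F\|_*^2=\int F^2/\Pi$. We have $q_-\ge\Pi/C_m$, and the shift $y\mapsto y^s$ changes $\|\cdot\|_*$ by at most a factor $C_m$.

We claim that $\|F_j\|_*\le C_mh^2$. Replacing $f_\epsilon$ by $\phi$ in the product over $k\ne j$ changes $F_j$ by at most $C_mh^2\Pi$. After this replacement, the term containing $\partial_1\phi$ is at most $C_mh^2\Pi$ in absolute value, by (6). What remains is
$$
\eta\int A(\xi)\,\partial_1r(y_j+\xi)\,d\xi,\qquad A(\xi)=\omega(\xi)\cos\Phi(\xi)\prod_{k\ne j}\phi(y_k+\xi).
$$
This vanishes unless $\|y_j\|\le2$, where $\phi(y_j)\ge c$. By Plancherel's theorem and (7), its $L^2$ norm in $y_j$ is at most
$$
Ch^2\|A\|_2\le C_mh^2\prod_{k\ne j}\phi(y_k).
$$
Integrating over the other coordinates proves the claim.

Equation (8) and the Cauchy–Schwarz inequality now give $\chi^2(q_+,q_-)\le C_ma^2h^6\sum_ju_j^2$. Choose $1/a^2$ to be $48$ times the denominator in the lemma. The total KL divergence is at most $1/8$, and the two-point bound applies. $\square$

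**Part (a).** Lemma 8 with $h=1$, $u\equiv1$ and all days in $I$ gives the term $n^{-1}$. With $h=1$, $u=d_T(\cdot,\mathcal T)$ and $I=\emptyset$, it gives $D^2$.

For the remaining term, let $S\equiv0$ and $f_\epsilon^\pm=\phi\pm\eta h^2\chi(\cdot/h)$, with $h=N^{-1/6}$ and $\chi$ as in B.3. These models lie in $\mathcal P_0$ for small $\eta$. Their targets differ by $2\eta N^{-1/3}$, and their divergence is at most $C\eta^2Nh^6\le1/8$.

**Part (b).** In Lemma 7, some level satisfies $h_l^2\int|u_l|\,d\lambda\ge\rho/(L+1)$. At that level,
$$
h_l^6\sum_{i,j}u_l(t_{ij})^2\le2m\sum_i\|a_i\|^2+2\sum_{i,j}h_l^6b_{ijl}^2\le2m .
$$
Apply Lemma 8 with $h=h_l$, $u=|u_l|$ and $I=\emptyset$, and use $L+1\lesssim\log(2N)$.

**Part (c).** Apply Lemma 8 with $u\equiv1$, $h=(k/n)^{1/6}$, and $I$ the set of the $k$ exceptional days. $\square$

### B.6 Proof of Theorem 6

Let $\varphi$ be the Gaussian error density.

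**Upper bound.** We use the sinc kernel, as is usual for normal mixtures (see Kim, 2014). Put
$$
\mathcal K(y)=\prod_{k=1}^2\frac{\sin(Ty^{(k)})}{\pi y^{(k)}},\qquad T^2=\sigma^{-2}\log(2n).
$$
Then $\|\mathcal K\|_2^2=T^2/\pi^2$. By Fourier inversion, $\mathcal K*\varphi$ is bounded and Lipschitz uniformly in $T$, and $\|\mathcal K*\varphi-\varphi\|_\infty\lesssim n^{-1/2}$.

Take $\hat f=\sum_{i,j}w_{ij0}\mathcal K(X_{ij})$ with the weights attaining $\rho_0$. Repeat the upper-bound argument of B.3 with $Z_0(t)=\mathcal K*\varphi(S(t))$. The risk is at most $C(B^2+n^{-1}+V_2+T^2V_1)$. By Proposition 4, this is at most $C\rho_0^2\log(2n)$.

**Lower bound.** Take $u,\gamma,a_i,b_{ij}$ from the single-level version of Lemma 7. Take $\beta$ as in (4), with $\varphi$ in place of $\phi$. For $\xi\sim N(0,I_q)$ and $A=\{2\log(32N^2)\}^{1/2}$, define
$$
S^\pm(t)=\beta\Big(\frac{\langle\xi,\gamma(t)\rangle\pm\kappa u(t)}{A+1}\Big),\qquad 0<\kappa\le1.
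$$
Reveal $\xi\pm\kappa a_i$ on day $i$, as in B.3. Given this vector, the two Gaussian means of $X_{ij}$ differ by at most $2v\kappa|b_{ij}|$. The total divergence is at most $C\kappa^2$, so the total variation is at most $1/4$ for a small constant $\kappa$.

It remains to enforce the speed limit. Let $E$ be the event that $\langle\xi,\gamma(\cdot)\rangle$ has supremum norm and Lipschitz constant at most $A$. Since $\gamma$ is piecewise linear, $E$ constrains at most $2N$ centered normal variables, each of variance at most one. Thus
$$
P(E^c)\le4Ne^{-A^2/2}=\frac1{8N}.
$$
On $E$ both trajectories are $v$-Lipschitz. Replace them by zero on $E^c$.

The resulting models lie in $\mathcal G$, and their total variation is at most $1/4+2n/(8N)\le1/2$. By (4), their targets differ by
$$
\frac{2\kappa c_1P(E)}{A+1}\int u\,d\lambda\gtrsim\frac{\rho_0}{\sqrt{\log(2N)}} .
$$
The two-point bound completes the proof. $\square$
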